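# HIDDEN SMOOTHNESS: SUPERLINEAR MINIMIZATION OF CONTINUOUS SUBANALYTIC FUNCTIONS FROM THEIR VALUES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We prove that every strict local minimizer of a continuous subanalytic function is the limit of a locally convergent iteration of any prescribed R-order, which uses a fixed number of function values per step. No convexity, Lipschitz continuity, nondegeneracy or subgradient is required. With almost every choice of search directions, the same holds for continuous subanalytic functions of $C^\infty$ mappings, at minimizers with growth of some finite order. For locally Lipschitz objectives with a strong model and a bounded level set, we obtain a globally convergent proximity control algorithm. If its serious iterates accumulate at such a minimizer, it reaches accuracy $\delta$ after $\mathcal O(\log\log(1/\delta))$ evaluations, null steps included. A deterministic variant attains this rate for the global minimum of every continuous subanalytic function on a cube. The rates are asymptotic, with constants that depend on the function and may be very large.

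**Key words:** *nonsmooth programming, nonconvex programming, proximity control, superlinear convergence, subanalytic functions, extrapolation*

**Mathematics Subject Classification:** *49J52, 90C26, 90C56, 32B20*

## 1 Introduction

A basic question of nonsmooth optimization is how fast the program

$$\min_{x\in\mathbb R^n} f(x)\tag{1.1}$$

can be solved when $f$ is nonconvex and known only through an oracle. The aim is superlinear convergence with every call to the oracle counted. The long history of this question is told in [12].

Noll, Prot and Rondepierre [15] proved global convergence of a proximity control bundle algorithm for (1.1). They included a quadratic term in their local model so that the method might become superlinear on objectives with *hidden smoothness*, but proved no rate for nonsmooth $f$. Their last experiment shows the difficulty: in $H_\infty$-synthesis, singular values may nearly coalesce over a whole frequency band. This leaves open which functions have hidden smoothness, and how an algorithm can get at it.

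The known answers need favourable structure or additional information. In one variable there are the methods of [8, 13]. The $\mathcal{VU}$-algorithm [11] is superlinear in its serious steps for convex functions under nondegeneracy hypotheses. The Newton methods of [2, 9] use second derivatives of finitely many smooth pieces. Charisopoulos and Davis [3] count all oracle calls, but need sharp growth and the optimal value. Under quadratic growth and an active manifold, Davis and Jiang [4] obtain a nearly linear rate.

Closest to our setting is the work of Gebken and Ulbrich [6] on lower-$C^2$ functions with growth of order $p$. Their oracle supplies derivatives up to order at least $p$ of an active smooth piece. They prove superlinear convergence of the serious steps, and of the whole process for finite maxima. In contrast with what follows, these works need only finitely many derivatives of the data.

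We show that for subanalytic functions, and for their compositions with $C^\infty$ mappings, hidden smoothness is present at every minimizer with growth of finite order. Moreover, it can be recovered from function values.

- **Local convergence (Theorem 4.1).** Let $f$ be continuous and subanalytic, with a strict local minimizer $\bar x$. There is a finite formula, made of arithmetic operations and values of $f$, which turns any $\varepsilon$-approximation of $\bar x$ into an $\varepsilon^2$-approximation for all small $\varepsilon$. This extends to $f=h\circ F$ with $h$ continuous subanalytic and $F\in C^\infty$, provided $f$ grows to finite order and the formula may use random directions.
- **Proximity control (Theorem 5.1).** The formula need not be known in advance. It can be found while the algorithm of [15] runs, without losing global convergence.
- **Global minimization (Theorem 6.1).** One deterministic method minimizes every continuous subanalytic function on $[0,1]^n$ to accuracy $\delta$ with $\mathcal O(\log\log(1/\delta))$ values. Here the minimizers need not be isolated.

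These results concern the asymptotic order of convergence. The cost of a step does not depend on the accuracy, but in our general construction it grows at least exponentially with $n$. We give no bound on the time at which the fast phase begins.

Let us explain the idea. Suppose $\|x-\bar x\|\le\varepsilon$, and consider $f$ on a line $x+tu$. For $|t|\lesssim\varepsilon$ this function may have many kinks and local minima, and its minimizer depends badly on $x$. We therefore sample it much farther out, at $|t|\approx\sqrt\varepsilon$. In a generic direction $u$ it has there an expansion in positive and negative fractional powers of $t$, whose coefficients are *smooth functions of $x$*. One coefficient, or a difference of two, vanishes at $\bar x$ and has a nonzero gradient. This gives a smooth hypersurface through $\bar x$, onto which we can move by Newton steps. We restrict $f$ to it and repeat. After $n$ stages only $\bar x$ is left.

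Several ingredients are classical. We use Pawłucki's Puiseux theorem with parameters [16] and Richardson extrapolation. Fractional power series and regularized equations serve to compute singular roots of analytic and polynomial systems in [14] and [10]. Our search for the right formula is identification by enumeration in the sense of Gold [7]. Fast steps are backed up by a slower method, as in [3].

**Notation.** $\partial f$ is the Clarke subdifferential and $B(x,r)$ the closed ball. *Smooth* means $C^\infty$. A function is *subanalytic near a point* if its restriction to some closed ball about that point is bounded and has a subanalytic graph. We use the standard facts in [1, 5]. In particular, compositions of such functions are subanalytic, and by the Łojasiewicz inequality the continuous ones are Hölder continuous.

## 2 Tame Germs and Schemes

**Definition 2.1.** A function $f$ defined near $\bar x$ is called *tame at $\bar x$* if:

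$(H_1)$ $f$ is Hölder continuous near $\bar x$, with some exponent $\alpha\in(0,1]$.

$(H_2)$ For every $L\in\mathbb N$ there is a function $f_L$, subanalytic near $\bar x$, such that $f(x)-f_L(x)=\mathcal O(\|x-\bar x\|^L)$.

We call $\bar x$ a *minimizer of finite order* if:

$(H_3)$ There are $\sigma,p>0$ such that $f(x)-f(\bar x)\ge\sigma\|x-\bar x\|^p$ near $\bar x$.

**Remark 2.2.** A continuous subanalytic function is tame, and it satisfies $(H_3)$ at every strict local minimizer by the Łojasiewicz inequality. A smooth function is tame by Taylor's theorem.

**Lemma 2.3.** *(a) If the components of $F$ are tame at $\bar x$, and $h$ is continuous and subanalytic near $F(\bar x)$, then $h\circ F$ is tame at $\bar x$.*

*(b) If $f$ is tame at $\bar x$, and $\Psi$ is smooth with $\Psi(a)=\bar x$, then $f\circ\Psi$ is tame at $a$.*

*Proof.* Both compositions are Hölder continuous. In (a), let $F_L$ be given by $(H_2)$, and let $\alpha'$ be a Hölder exponent of $h$. Then $h\circ F-h\circ F_L=\mathcal O(\|x-\bar x\|^{\alpha'L})$, and $L$ is arbitrary.

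In (b), let $T$ be the Taylor polynomial of $\Psi$ at $a$ of degree at least $L/\alpha$. Then $f\circ\Psi-f\circ T$ and $f\circ T-f_L\circ T$ are both $\mathcal O(\|x-a\|^L)$, and $f_L\circ T$ is subanalytic. □

We now say what we mean by a formula. Fix $f$, tame at $\bar x$, and a tuple of directions $\mathbf u=(u^1,\dots,u^n)$ in $\mathbb R^n$.

**Definition 2.4.** A *scheme* $S(x,\varepsilon)$ is a fixed finite sequence of arithmetic operations and evaluations of $f$. It starts from the coordinates of $x$ and $\mathbf u$, rational constants, and rational powers of $\varepsilon>0$. A scheme which does not use $\mathbf u$ is called *rational*.

There are countably many schemes, and their list depends only on $n$. The point $\bar x$ and the value $f(\bar x)$ are not among their inputs.

**Definition 2.5.** A mapping $G$ defined near $\bar x$ is *accessible* if for every $M\in\mathbb N$ there are a scheme $S$, an integer $\nu\ge1$ and $\varepsilon_0>0$ such that, whenever $0<\varepsilon\le\varepsilon_0$ and $\|x-\bar x\|\le\varepsilon$:

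$(A_1)$ $S$ evaluates $f$ only in $B(\bar x,\varepsilon^{1/\nu})$, and divides only by numbers of modulus at least $1/\nu$.

$(A_2)$ $\|S(x,\varepsilon)-G(x)\|\le\varepsilon^M$.

It is understood that $(H_1)$ holds on a neighbourhood of $B(\bar x,\varepsilon_0^{1/\nu})$.

**Remark 2.6.** The identity and $f$ are accessible, and so are rational linear combinations of accessible mappings. As $M$ is arbitrary, it suffices to check $(A_2)$ with $\mathcal O(\varepsilon^M)$.

For rational $r>0$, $S(x,\varepsilon^r)$ is again a scheme. An accessible mapping can therefore be computed to within any power of $\varepsilon$ on the ball $B(\bar x,\varepsilon^r)$. Condition $(A_1)$ is preserved when finitely many such computations are combined.

**Lemma 2.7.** *(a) Let $R$ be smooth and accessible with $R(\bar x)=\bar x$. If $G$ is accessible and Hölder continuous, then $G\circ R$ is accessible.*

*(b) Let $E$ and $D$ be smooth accessible functions, and let $u$ be one of the vectors $\pm u^i$. Suppose*

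$$E(\bar x)=0,\qquad \nabla E(\bar x)^\top u=D(\bar x)\neq0.$$

*Let $\theta$ be the implicit function defined by $E(x+\theta(x)u)=0$, $\theta(\bar x)=0$. Then $R(x)=x+\theta(x)u$ is smooth and accessible.*

*Proof.* Let $\|x-\bar x\|\le\varepsilon$.

(a) Compute $y$ with $\|y-R(x)\|\le\varepsilon^{M/\alpha'}$, where $\alpha'\le1$ is a Hölder exponent of $G$. Then $y\in B(\bar x,\varepsilon^{1/2})$ for small $\varepsilon$, so $G(y)$ can be computed to within $\varepsilon^M$. Finally, $G(y)-G(R(x))=\mathcal O(\varepsilon^M)$.

(b) Compute $\widetilde D=D(x)+\mathcal O(\varepsilon)$. Then $\widetilde D=\nabla E(\bar x)^\top u+\mathcal O(\varepsilon)$, so it is bounded away from zero. Let $\widetilde E$ be a scheme for $E$ with error at most $\varepsilon^M$ on $B(\bar x,\varepsilon^{1/2})$, and put

$$\theta_0=0,\qquad\theta_{l+1}=\theta_l-\widetilde E(x+\theta_lu)/\widetilde D.$$

We have $\theta(x)=\mathcal O(\varepsilon)$. If also $\theta_l=\mathcal O(\varepsilon)$, the mean value theorem gives

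$$|\theta_{l+1}-\theta(x)|\le\mathcal O(\varepsilon)\,|\theta_l-\theta(x)|+\mathcal O(\varepsilon^M).$$

By induction, $\theta_M-\theta(x)=\mathcal O(\varepsilon^M)$. □

## 3 Hidden Smoothness Along a Line

Throughout this section $V$ is a Euclidean space of positive dimension. We use the Puiseux theorem with parameters [16] in the following form.

**Lemma 3.1 (Pawłucki).** *Let $g$ be subanalytic near $0\in V$. There are an integer $q\ge1$ and an open set $U\subset V$, whose complement has measure zero, with the following property. For every $u\in U$ there is a function $A$, analytic near $(0,0)\in\mathbb R\times V$, such that*

$$g\big(s^q(u+w)\big)=A(s,w)\qquad\text{for all small }s>0\text{ and all small }w.$$

This is the cited theorem applied to the bounded subanalytic function $(t,v)\mapsto g(tv)$, with $v$ in the unit ball. By analytic cell decomposition [5], this function is analytic for small $t>0$, locally in $v$, outside a subanalytic set of $v$'s of lower dimension. Scaling extends the conclusion from the unit ball to $V$.

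Now let $g$ be tame at $0\in V$, with approximations $g_L$ as in $(H_2)$. If $g$ is itself subanalytic, we take $g_L=g$. Let $q_L$ and $U_L$ be given by Lemma 3.1 for $g_L$. We call $u\ne0$ *regular* if both $u$ and $-u$ belong to every $U_L$. Almost every $u$ is regular, and in the subanalytic case the regular directions form a dense open set.

Fix a regular $u$. For every $L$, uniformly for $w$ near $0$,

$$g\big(t(u+w)\big)=\sum_{0\le\beta<L}t^\beta c_\beta(w)+\mathcal O(t^L)\qquad(t\to0^+).\tag{3.1}$$

Here $\beta$ runs through the multiples of $1/q_L$, and the $c_\beta$ are analytic near $0$. We put $c_\beta=0$ for all other rational $\beta<L$, including the negative ones. By uniqueness of asymptotic expansions, the germ $c_\beta$ does not depend on the choice of $L>\beta$.

Let $c_{\beta,k}$ be the homogeneous part of degree $k$ of $c_\beta$. Substituting $w=d/t$ gives, for small $t$ and $\|d\|/t$,

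$$g(d+tu)=\sum_{0\le\beta<L}\ \sum_{k<L}t^{\beta-k}c_{\beta,k}(d)+\mathcal O\big(t^L+(\|d\|/t)^L\big).\tag{3.2}$$

For $a\in\mathbb Q$ the formal coefficient of $t^a$ is thus the power series

$$\sum_{k\ge0}c_{a+k,k}(d).\tag{3.3}$$

By Borel's lemma there is a smooth function $P_a$ whose Taylor series at $0$ is (3.3).

If $g$ is subanalytic, the series converges near $0$, and we let $P_a$ be its analytic sum. Indeed, the Cauchy estimates for the single function $A$ give $|c_{\beta,k}(d)|\le C\varrho^{\,q\beta+k}\|d\|^k$ for some $C,\varrho>0$, also for complex $d$. So (3.3) is dominated by a geometric series with ratio $\varrho^{\,q+1}\|d\|$.

**Lemma 3.2.** *Let $a\in\mathbb Q$, let $L>|a|$ be an integer, and let $q$ be a multiple of $q_L$ with $qa\in\mathbb Z$. Put $J=2qL-1$. There are rational weights $\omega_1,\dots,\omega_J$, depending only on $a,q,L$, such that*

$$\varepsilon^{-a/2}\sum_{j=1}^J\omega_j\,g\big(d+j^q\varepsilon^{1/2}u\big)=P_a(d)+\mathcal O\big(\varepsilon^{(L-|a|)/2}\big)\tag{3.4}$$

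*as $\varepsilon\to0^+$, uniformly for $\|d\|\le2\varepsilon$.*

*Proof.* Collect the double sum in (3.2) as $\sum_b t^bP_b^L(d)$, where $qb$ runs through the $J$ integers of modulus less than $qL$. The polynomial $P_a^L$ is a partial sum of (3.3) which contains all terms of degree $k<L-|a|$. Hence

$$P_a^L(d)=P_a(d)+\mathcal O(\varepsilon^{L-|a|}).$$

Choose the weights so that $\sum_j\omega_jj^{\,i}$ equals $1$ for $i=qa$, and $0$ for the other integers $|i|<qL$. Up to a diagonal factor this is a Vandermonde system, so it has a unique solution, which is rational.

At $t=j^q\varepsilon^{1/2}$ we have $t^b=j^{qb}\varepsilon^{b/2}$, and the remainder in (3.2) is $\mathcal O(\varepsilon^{L/2})$. The weighted sum in (3.4) therefore equals $\varepsilon^{a/2}P_a^L(d)+\mathcal O(\varepsilon^{L/2})$. □

So the smooth functions $P_a$ can be computed from values of $g$. We next show that at a minimizer they provide a regular equation. Superscripts $\pm$ refer to the directions $\pm u$.

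Suppose $g$ satisfies $(H_3)$ at $0$. By continuity, $c_0^\pm(0)=g(0)$. By (3.1) with $L>p$, there are rational exponents $\beta^\pm\in(0,p]$ such that

$$g(\pm tu)=g(0)+\kappa^\pm t^{\beta^\pm}+o(t^{\beta^\pm}),\qquad\kappa^\pm>0.\tag{3.5}$$

After replacing $u$ by $-u$ if necessary, either $\beta^+\ne1$ or $\beta^+=\beta^-=1$. We define

$$(E,D)=\begin{cases}\big(P^+_{\beta^+-1},\ \beta^+P^+_{\beta^+}\big)&\text{if }\beta^+\ne1,\\[3pt]\big(P_0^+-P_0^-,\ P_1^++P_1^-\big)&\text{if }\beta^+=\beta^-=1.\end{cases}\tag{3.6}$$

**Lemma 3.3.** *We have $E(0)=0$ and $\nabla E(0)^\top u=D(0)>0$.*

*Proof.* i) Expand $g(t(1+s)u)$ by (3.1) in two ways: with $w=su$, and with $w=0$ and $t(1+s)$ in place of $t$. This gives $c_\beta(su)=(1+s)^\beta c_\beta(0)$, hence $c_{\beta,1}(u)=\beta c_\beta(0)$. Reading off the constant and linear terms of (3.3), we find

$$P_a^\pm(0)=c_a^\pm(0),\qquad\nabla P_a^\pm(0)^\top(\pm u)=(a+1)\,c^\pm_{a+1}(0).\tag{3.7}$$

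ii) Let $\beta=\beta^+\ne1$. The exponent $\beta-1$ is nonzero and smaller than $\beta$, so $c^+_{\beta-1}(0)=0$ by (3.5). Thus $E(0)=0$, and (3.7) gives $\nabla E(0)^\top u=\beta\kappa^+=D(0)$.

iii) Let $\beta^+=\beta^-=1$. Then $E(0)=g(0)-g(0)=0$, and (3.7) gives $\nabla E(0)^\top u=\kappa^++\kappa^-=D(0)$. □

**Remark 3.4.** The hypersurface $E=0$ need not consist of kinks of $g$, nor of minimizers along lines. For $g(d)=|d_1|+|d_2|$ and $u_1>u_2>0$ we obtain $E(d)=2(d_1+d_2)$, whereas exact line searches end on $d_2=0$. We only need a smooth hypersurface which passes through the minimizer.

## 4 Local Convergence

**Theorem 4.1.** *Let $f$ satisfy $(H_1)$–$(H_3)$ at $\bar x$. Then for almost every $\mathbf u$ the constant mapping $x\mapsto\bar x$ is accessible. In particular, for every integer $M\ge2$ there are a scheme $S$ and $\varepsilon_0\in(0,1)$ such that*

$$\|x-\bar x\|\le\varepsilon\le\varepsilon_0\quad\Longrightarrow\quad\|S(x,\varepsilon)-\bar x\|\le\varepsilon^M.\tag{4.1}$$

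*If $f$ is continuous and subanalytic near a strict local minimizer $\bar x$, the same conclusion holds with rational schemes.*

*Proof.* i) Let $W_k=\operatorname{span}\{u^1,\dots,u^k\}$, and let $\pi_k$ be the orthogonal projection onto $W_k^\perp$. We choose the directions one after another. For $k=0,\dots,n$ we construct a smooth mapping $\Psi_k$ near $\bar x$, accessible by schemes which use only $u^1,\dots,u^k$, such that $\dim W_k=k$ and

$$\Psi_k(\bar x)=\bar x,\qquad\Psi_k(x)-x\in W_k,\qquad\Psi_k(x)=\Psi_k\big(\bar x+\pi_k(x-\bar x)\big).\tag{4.2}$$

We start with $\Psi_0(x)=x$. Since $\pi_n=0$, the last mapping is $\Psi_n\equiv\bar x$, as required.

ii) Suppose $\Psi_k$ is constructed and $k<n$. Put

$$V=W_k^\perp,\qquad G=f\circ\Psi_k,\qquad g(d)=G(\bar x+d)\quad(d\in V).$$

Then $G$ is accessible by Lemma 2.7(a), and $g$ is tame at $0$ by Lemma 2.3(b). By (4.2), $G(x)=g(\pi_k(x-\bar x))$. Moreover $\pi_k(\Psi_k(\bar x+d)-\bar x)=d$, so

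$$g(d)-g(0)\ge\sigma\|\Psi_k(\bar x+d)-\bar x\|^p\ge\sigma\|d\|^p.$$

Thus Section 3 applies to $g$. For almost every $u^{k+1}$ the direction $\pi_ku^{k+1}$ is regular for $g$, and in particular nonzero. Fix such a vector, and let $u=\pm u^{k+1}$ have the sign required in (3.6).

iii) Let $\|x-\bar x\|\le\varepsilon$ and $d=\pi_k(x-\bar x)$. The values needed in (3.4) for the directions $\pm\pi_ku$ are

$$g\big(d\pm j^q\varepsilon^{1/2}\pi_ku\big)=G\big(x\pm j^q\varepsilon^{1/2}u\big).$$

The points on the right are formed from $x$, $\varepsilon$ and $u$ alone. For fixed $q,L$ and small $\varepsilon$ they lie in $B(\bar x,\varepsilon^{1/3})$. By Remark 2.6, $G$ can be computed there to within $\varepsilon^{L/2}$, which leaves the error term in (3.4) unchanged. As $L$ is arbitrary, every function $x\mapsto P_a^\pm(\pi_k(x-\bar x))$ is accessible.

iv) Regard $E$ and $D$ from (3.6) as functions of $x$ through $d=\pi_k(x-\bar x)$. They are smooth and accessible, and Lemma 3.3 shows that Lemma 2.7(b) applies. Let $R(x)=x+\theta(x)u$ be the resulting mapping, and put

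$$\Psi_{k+1}=\Psi_k\circ R.$$

This mapping is smooth, and it is accessible by Lemma 2.7(a). The first two properties in (4.2) are clear.

For the third, note that $E$ is invariant under small translations in $W_k$. Uniqueness of the implicit function gives $\theta(x+w+su)=\theta(x)-s$ for small $w\in W_k$ and $s\in\mathbb R$. Hence $R(x+w+su)=R(x)+w$, and so $\Psi_{k+1}(x+w+su)=\Psi_{k+1}(x)$. This completes the induction.

v) We have shown that the conclusion holds for almost every $u^1$, then almost every $u^2$, and so on. To obtain it for almost every tuple, we check measurability. Fix $M$, the instructions of a scheme, $\nu$, and a rational $\varepsilon_0$. By continuity of $f$ and the lower bound on the divisors, the set of $\mathbf u$ for which $(A_1)$ and $(A_2)$ hold with $G\equiv\bar x$ is closed. The set of successful tuples is obtained from these sets by countable unions and intersections. It is therefore Borel, and it has full measure by Fubini's theorem.

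vi) Finally, let $f$ be continuous and subanalytic with a strict local minimizer $\bar x$. Then $(H_1)$–$(H_3)$ hold by Remark 2.2. If $\Psi_k$ is analytic, $g$ is subanalytic. The admissible $u^{k+1}$ then form a dense open set, and we choose a rational one. The functions $P_a^\pm$ are analytic, hence so are $E$, $R$ and $\Psi_{k+1}$. By induction all the directions can be taken rational. □

**Remark 4.2.** If $\|z^0-\bar x\|\le\varepsilon_0$, the iteration

$$z^{l+1}=S(z^l,\varepsilon_l),\qquad\varepsilon_{l+1}=\varepsilon_l^M$$

satisfies $\|z^l-\bar x\|\le\varepsilon_0^{M^l}$. Every step uses the same number of function values, arithmetic operations and memory cells.

**Remark 4.3.** Exact values are not needed. By $(A_1)$, all intermediate quantities in $S$ are bounded by a fixed negative power of $\varepsilon$. Together with $(H_1)$, this shows that for some $K$ an error $\eta\le\varepsilon^K$ in the operands of one instruction causes an error of at most $\varepsilon^{-K}\eta^\alpha$ in its result. As $S$ has finite length, there is $M'$ such that errors of size $\varepsilon^{M'}$ in all operations and evaluations change the output by at most $\varepsilon^M$, for small $\varepsilon$. The working precision is therefore proportional to the number of digits sought.

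## 5 Convergence of the Proximity Control Algorithm

Theorem 4.1 does not tell the user which scheme to take, or how to get close to $\bar x$. We now address both points within the method of [15].

Let $f:\mathbb R^n\to\mathbb R$ be locally Lipschitz. Following [15], a *strong model* is a jointly upper semicontinuous function $\phi(y,x)$, convex in $y$, such that

$$\phi(x,x)=f(x),\qquad\partial_1\phi(x,x)\subset\partial f(x),\qquad f(y)-\phi(y,x)\le\Lambda\|y-x\|^2.$$

The last estimate is required on each bounded set, with $\Lambda$ depending on the set.

A *working model* at $x$ is a convex function $\widehat\phi\le\phi(\cdot,x)$ which lies above a plane $f(x)+g(x)^\top(\cdot-x)$, where $g(x)\in\partial_1\phi(x,x)$ is kept during the inner loop. After a null step $y$, the next working model must also lie above two further planes:

- an affine support function of $\phi(\cdot,x)$ at $y$;
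- the aggregate plane, which is the support function of the old $\widehat\phi$ at $y$ selected by the optimality condition of the tangent program.

Fix a list of pairs $(S,m)$, with $S$ an $\mathbb R^n$-valued scheme and $m\ge1$ an integer, in which every pair occurs infinitely often. To *start a run* means to take the next pair and to set

$$z=w,\qquad\varepsilon=2^{-m},\qquad l=0,\qquad b=-\infty,$$

where $w$ is the current output point. The number $b$ is a lower bound on future values, predicted on the assumption that the run converges quadratically. A run is abandoned when this prediction is refuted. We put $\vartheta(t)=e^{-1/t}$ and $\vartheta(0)=0$.

**Algorithm 1.** Proximity control with extrapolation.

Parameters: $0<\gamma<\widetilde\gamma<1$, $\mu\ge0$, $T\ge\mu+1$, and directions $\mathbf u$.

1. **Initialize.** Let $w$ be the starting point $x^1$, and start a run.
2. **Open an inner loop.** Put $x=w$, and stop if $0\in\partial f(x)$. Otherwise choose $Q=Q^\top$ with $\|Q\|\le\mu$, a parameter $\tau\in[\mu+1,T]$, and a working model $\widehat\phi$.
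3. **Extrapolate.** If $S(z,\varepsilon)$ is undefined, start a new run and go to step 4. Otherwise:
   - replace $(z,\varepsilon,l)$ by $(S(z,\varepsilon),\varepsilon^2,l+1)$;
   - if $f(z)\le f(w)-\vartheta(\|z-w\|)$, put $w=z$;
   - replace $b$ by $\max\{b,\ f(w)-2^{-2^l}\}$;
   - if $f(w)<b$, start a new run.
4. **Solve the tangent program.** Let $d$ minimize $\widehat\phi(x+d)+\frac12d^\top(Q+\tau I)d$. Put $y=x+d$ and $v=f(x)-\widehat\phi(y)-\frac12d^\top Qd$.
5. **Serious step.** If $f(x)-f(y)\ge\gamma v$, replace $w$ by $y$ in case $f(y)<f(w)$, and go to step 2.
6. **Null step.** Otherwise, double $\tau$ if $f(x)-\phi(y,x)-\frac12d^\top Qd\ge\widetilde\gamma v$. Update the working model and go to step 3.

We write $x^j$ for the successive centres chosen in step 2, and $w^k$ for the value of $w$ after the $k$th pass through step 3. The counter $k$ advances at null steps as well as at serious steps.

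**Theorem 5.1.** *Let $f$ be locally Lipschitz with a strong model, and let $\{x:f(x)\le f(x^1)\}$ be bounded. For almost every $\mathbf u$, Algorithm 1 either stops at a critical point or has the following properties.*

*(a) The sequence $x^j$ is infinite, and all its accumulation points are critical.*

*(b) If $(H_2)$ and $(H_3)$ hold at one accumulation point $\bar x$ of $x^j$, then $w^k\to\bar x$. Moreover, there is $k_0$ such that for all large $k$*

$$\sigma\|w^k-\bar x\|^p\le f(w^k)-f(\bar x)\le2^{-2^{k-k_0}}.\tag{5.1}$$

*In this case each iteration uses one tangent program, at most one new cutting plane, and a number of values of $f$ which is bounded independently of $k$.*

*Proof.* i) The trial points in steps 4–6 are those of the inner loop of [15], and step 3 does not affect them. By [15, Lemma 4.2], this loop finds a serious step after finitely many trials whenever $0\notin\partial f(x)$ and $Q+\tau I\succ0$. So if the algorithm does not stop, there are infinitely many centres. The value $f(w)$ never increases. Hence the centres are bounded, and $f(w)$ decreases to a finite limit $\bar f$.

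ii) Comparing $d$ with $0$ in the tangent program gives

$$v\ge\tfrac\tau2\|d\|^2,\qquad g(x)^\top d+\tfrac12\|d\|^2\le0.\tag{5.2}$$

In particular the trial points are bounded, and one constant $\Lambda$ serves for all of them. When $\tau$ is doubled, the tests in steps 5 and 6 imply

$$(\widetilde\gamma-\gamma)v<f(y)-\phi(y,x)-\tfrac12d^\top Qd\le(\Lambda+\tfrac\mu2)\|d\|^2.$$

By (5.2) this forces $\tau<(2\Lambda+\mu)/(\widetilde\gamma-\gamma)$. Thus $\tau$ stays below a constant $\bar\tau$.

iii) Let $v_j,d_j$ belong to the serious step from $x^j$. Since $\gamma v_j\le f(x^j)-f(x^{j+1})$, we have $v_j\to0$ and $d_j\to0$. Comparing $d_j$ with an arbitrary $e\in\mathbb R^n$ in the tangent program gives

$$f(x^j)-v_j\le\phi(x^j+e,x^j)+\tfrac12(\mu+\bar\tau)\|e\|^2.$$

At an accumulation point $\bar x$, upper semicontinuity yields

$$\phi(\bar x,\bar x)\le\phi(\bar x+e,\bar x)+\tfrac12(\mu+\bar\tau)\|e\|^2\qquad\text{for all }e.$$

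Hence $0\in\partial_1\phi(\bar x,\bar x)\subset\partial f(\bar x)$, which proves (a).

iv) A function on $\mathbb R^n$ has at most countably many strict local minimizers, since each is the unique minimizer on some rational ball. So for almost every $\mathbf u$, Theorem 4.1 applies at all points satisfying $(H_1)$–$(H_3)$ simultaneously. Fix such a $\mathbf u$, and let $\bar x$ be as in (b). Then $f(\bar x)=\bar f$.

Choose $r>0$ such that $(H_3)$ holds on $B(\bar x,2r)$. Eventually $f(w)<\bar f+\sigma r^p$, so $w$ avoids the shell $r\le\|w-\bar x\|\le2r$. The moves of $w$ in step 3 tend to zero, because each lowers $f(w)$ by at least $\vartheta$ of its length. Also $d_j\to0$. Eventually, therefore, each new $w$ is at distance less than $r$ from the previous $w$ or from the current centre.

Once a sufficiently late centre lies in the open ball of radius $r$ about $\bar x$, all later points $w$ and all later centres remain there. Now $(H_3)$ and $f(w)\to\bar f$ give $w\to\bar x$.

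v) We show that only finitely many runs are started. Let $S$ and $\varepsilon_0$ satisfy (4.1) with $M=2$, and let $C$ be a Lipschitz constant of $f$ on $B(\bar x,1)$. Choose $m$ so large that

$$2^{-m}\le\varepsilon_0,\qquad2(C+1)\,2^{-m2^l}\le2^{-2^l}\quad\text{for all }l\ge1.$$

Suppose infinitely many runs are started. Then one with the pair $(S,m)$ starts so late that from then on

$$\|w-\bar x\|\le2^{-m},\qquad\vartheta(2\|w-\bar x\|)\le\tfrac12\big(f(w)-\bar f\big).$$

The second inequality follows from $(H_3)$, since $\vartheta$ vanishes to infinite order at $0$.

By (4.1) the scheme is defined throughout this run, and after $l$ steps $\|z-\bar x\|\le\varepsilon=2^{-m2^l}$. Whether or not $z$ is accepted, after the test we have

$$\begin{aligned}f(w)-\bar f&\le f(z)-\bar f+\vartheta(\|z-w\|)\\&\le C\varepsilon+\vartheta(2\varepsilon)+\vartheta(2\|w-\bar x\|)\\&\le(C+1)\varepsilon+\tfrac12\big(f(w)-\bar f\big).\end{aligned}$$

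Thus $f(w)-\bar f\le2^{-2^l}$, and so $b\le\bar f\le f(w)$ at all times. This run is never abandoned, a contradiction.

vi) Consider the last run, whatever its pair. In it $b$ is nondecreasing, and $b\le f(w^k)$ at every test. Since $f(w^k)\to\bar f$, we have $b\le\bar f$ throughout. By the definition of $b$, the $l$th step of the run ends with $f(w)\le\bar f+2^{-2^l}$. Together with $(H_3)$, this proves (5.1). Only finitely many schemes are ever used, so the cost of step 3 is bounded. □

**Remark 5.2.** In case (b), accuracy $\delta$ in value and in distance costs $\mathcal O(\log\log(1/\delta))$ evaluations of $f$ and $\phi$ in total. One may take $Q=0$ and working models with three planes.

## 6 Convergence Without Isolated Minimizers

For subanalytic functions, $(H_3)$ can be removed if the method also searches through starting points.

**Theorem 6.1.** *For each $n$ there is a deterministic algorithm, using only function values, with the following property. For every continuous subanalytic $f:[0,1]^n\to\mathbb R$ there are $k_0$ and $N$ such that each iteration uses at most $N$ values, and the iterates satisfy*

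$$f(w^k)-\min_{[0,1]^n}f\le2^{-2^{k-k_0}}\qquad(k>k_0).$$

*Proof.* i) Let $\Pi$ be the projection onto the cube, and put $\widehat f(x)=f(\Pi x)+\|x-\Pi x\|^2$. This function is continuous on $\mathbb R^n$ and subanalytic near every point. It has the same minimum $\bar f$ and the same set of minimizers $X_0$ as $f$.

ii) We reduce $X_0$ to a finite set. For $i=1,\dots,n$, project $X_{i-1}$ onto the $i$th coordinate. If the projection is finite, put $X_i=X_{i-1}$. Otherwise, being compact and subanalytic, it contains an interval. Choose a rational $r_i$ in that interval, put $X_i=X_{i-1}\cap\{x_i=r_i\}$, and include $i$ in an index set $I$.

The set $X_n$ is finite and nonempty, and it is the set of minimizers of

$$\widehat f(x)+\sum_{i\in I}(x_i-r_i)^2.$$

Apply Theorem 4.1 to this function at some $\bar x\in X_n$, with $M=2$. The added polynomial has rational coefficients, so we obtain a rational scheme $S^*$ in the values of $\widehat f$ which satisfies (4.1).

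iii) The algorithm uses a fixed dense sequence in the cube, and a list of all triples $(S,m,z^0)$ with $S$ a rational scheme, $m\ge1$ and $z^0\in\mathbb Q^n$. Runs are started as in Section 5, but with $z=z^0$.

Each iteration evaluates $f$ at the next point of the dense sequence, and takes that point as $w$ if it is better. It then performs step 3 of Algorithm 1, with the scheme applied to $\widehat f$. The acceptance test is replaced by the rule that $w=\Pi z$ if $f(\Pi z)<f(w)$. By density, $f(w^k)\to\bar f$.

iv) Take $m$ large and $z^0$ rational with $\|z^0-\bar x\|\le2^{-m}$. Let $C,\alpha$ be Hölder constants of $\widehat f$ near $\bar x$. After $l$ steps of the run $(S^*,m,z^0)$,

$$f(w)-\bar f\le\widehat f(z)-\bar f\le C\,2^{-\alpha m2^l}\le2^{-2^l}.$$

This run is never abandoned, so the algorithm never passes this place in the list. Part vi) of the proof of Theorem 5.1 now applies to the last run. □

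**Remark 6.2.** By the Łojasiewicz inequality, the distance from $w^k$ to the set of global minimizers also decreases doubly exponentially. The theorem provides no stopping certificate, because the algorithm does not know that its current run is the last one.

## 7 Applications

**Example 7.1. Eigenvalue and minimax problems.** Let $f=\lambda_1\circ F$ with $F$ a smooth mapping into the symmetric matrices, or let $f$ be a finite maximum of smooth functions. Then $f$ is tame by Lemma 2.3, and it has a strong model by [15, Remark 2.9]. If the initial level set is bounded, Theorem 5.1(b) applies at every accumulation point which is a minimizer of finite order. Strict complementarity, uniqueness of multipliers and second-order sufficiency are not needed.

**Example 7.2. $H_\infty$-synthesis.** For a finite-dimensional plant, the closed-loop $H_\infty$ norm is a continuous semialgebraic function on the open set of stabilizing gains. Theorem 4.1 therefore applies at each of its strict local minimizers. This includes minimizers at which singular values coalesce or all frequencies are active.

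**Example 7.3. Constraints without qualification.** Consider minimizing $f$ subject to $c(x)=0$, where $c\ge0$ measures infeasibility. Suppose $f$ and $c$ are tame at a feasible point $\bar x$, and that near $\bar x$

$$\max\{f(x)-f(\bar x),\,c(x)\}\ge\sigma\|x-\bar x\|^p.$$

For continuous subanalytic data this holds at every strict local solution.

We use a fractional penalty, as in [17]. For an integer $k>p/\alpha$ the function $f+c^{1/k}$ is tame and satisfies $(H_3)$. Indeed, where $f(x)-f(\bar x)<\sigma\|x-\bar x\|^p$, the penalty is at least $\sigma^{1/k}\|x-\bar x\|^{p/k}$. This dominates the possible decrease $\mathcal O(\|x-\bar x\|^\alpha)$ of $f$. So Theorem 4.1 applies without any constraint qualification.

Similarly, the objective $\|F\|^2$ covers every isolated zero of a continuous subanalytic mapping $F$.

## 8 Practical Aspects: Cost and Limits

The construction in Theorem 4.1 is expensive because its $n$ stages are nested. Nesting can be avoided when $f$ grows at the same order in all directions. This is the case at sharp minimizers of Lipschitz functions, and for $C^{1,1}$ functions with quadratic growth.

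**Proposition 8.1.** *Assume $(H_1)$–$(H_3)$, and suppose also that $f(x)-f(\bar x)=\mathcal O(\|x-\bar x\|^p)$ with the same $p$. Put $L=\lceil p\rceil+4$, and let $q$ be given by Lemma 3.1 for $f_L(\bar x+\cdot)$. For all $\mathbf u$ in a set of positive measure there is a scheme with at most $4qL\,n(n+1)$ evaluations such that $S(x,\varepsilon)-\bar x=\mathcal O(\varepsilon^2)$ for $\|x-\bar x\|\le\varepsilon$.*

*Proof.* i) Apply Section 3 to $g=f(\bar x+\cdot)$. All the exponents in (3.5) equal $p$, so $qp$ is an integer. The limit

$$c(u)=\lim_{t\to0^+}t^{-p}\big(g(tu)-g(0)\big)$$

can be computed from $f_L$. It is therefore a globally subanalytic function of $u$, and $c(u)\ge\sigma\|u\|^p$. Put $\widehat c=c$ if $p\ne1$, and $\widehat c(u)=c(u)+c(-u)$ if $p=1$. By (3.3) and (3.6), the function $E^u$ associated with a regular direction $u$ satisfies $\nabla E^u(0)=\nabla\widehat c(u)$.

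ii) Suppose $e^\top\nabla\widehat c=0$ almost everywhere for some $e\ne0$. On almost every line parallel to $e$, the function $\widehat c$ then has derivative zero almost everywhere. Being globally subanalytic, it takes only finitely many values on such a line, which contradicts its growth.

So $\nabla\widehat c$ lies outside any given proper subspace on a set of positive measure. By Fubini's theorem, the mapping $(E^{u^1},\dots,E^{u^n})$ has a nonsingular Jacobian at its zero $d=0$ for a set of tuples of positive measure.

iii) Formula (3.4) evaluates each component to within $\mathcal O(\varepsilon^2)$ from fewer than $4qL$ values of $f$. Forward differences with step $\varepsilon$ give the Jacobian to within $\mathcal O(\varepsilon)$, using $n+1$ evaluations of each component. One Newton step then has error $\mathcal O(\varepsilon^2)$. □

We do not know whether a polynomial dependence on $n$ is possible in general. We can, however, show that none of the three hypotheses may simply be dropped.

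**Proposition 8.2.** *Let a deterministic method on $\mathbb R$ query points $t_1,t_2,\dots$, receiving each time the germ of $f$ at that point. For each of $(H_1)$, $(H_2)$, $(H_3)$ there is a function with a unique global minimizer $a$, satisfying the other two hypotheses at $a$, for which $|t_k-a|\ge5^{-k}/2$ for all $k$.*

*Proof.* Put $I_0=[0,1]$. Given $t_k$, let $I_k$ be the second or the fourth closed fifth of $I_{k-1}$, whichever is farther from $t_k$. Then $\operatorname{dist}(t_k,I_k)\ge5^{-k}/2$. Let $a$ be the common point of the $I_k$. In each case below, $f$ is determined outside $I_k$ by $I_1,\dots,I_k$, so the queries can be answered consistently.

i) *Without $(H_1)$.* Let $f(t)=2$ for $t<a$ and $f(t)=t$ for $t\ge a$.

ii) *Without $(H_2)$.* Let $b_k$ be continuous, equal to $0$ on $I_k$ and to $1$ outside $I_{k-1}$, and affine on the two remaining intervals. Put $f=\sum_k5^{-k}b_k$. The summands are $1$-Lipschitz and vary on disjoint sets, so $f$ is $1$-Lipschitz. Also $f(a)=0$, and on $I_{k-1}\setminus I_k$ we have $f(t)\ge5^{-k}/4\ge|t-a|/20$.

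iii) *Without $(H_3)$.* Take instead smooth $b_k:\mathbb R\to[0,1]$, equal to $0$ on $I_k$ and to $1$ outside $I_{k-1}$. Each can be chosen as a translate of one of two functions fixed in advance. We may therefore fix in advance $\eta_k>0$ with $\eta_k\|b_k\|_{C^k}\le2^{-k}$. Then $f=\sum_k\eta_kb_k$ is smooth, hence tame. It is nonnegative and vanishes only at $a$. □

## References

[1] E. Bierstone and P.D. Milman, Semianalytic and subanalytic sets, *Publ. Math. IHÉS* 67 (1988) 5–42.

[2] V. Bompart, D. Noll and P. Apkarian, Second-order nonsmooth optimization for $H_\infty$ synthesis, *Numer. Math.* 107 (2007) 433–454.

[3] V. Charisopoulos and D. Davis, A superlinearly convergent subgradient method for sharp semismooth problems, arXiv:2201.04611.

[4] D. Davis and L. Jiang, A local nearly linearly convergent first-order method for nonsmooth functions with quadratic growth, arXiv:2205.00064.

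[5] L. van den Dries and C. Miller, Geometric categories and o-minimal structures, *Duke Math. J.* 84 (1996) 497–540.

[6] B. Gebken and M. Ulbrich, Superlinear convergence in nonsmooth optimization via higher-order cutting-plane models, arXiv:2603.23236.

[7] E.M. Gold, Language identification in the limit, *Information and Control* 10 (1967) 447–474.

[8] C. Lemaréchal and R. Mifflin, Global and superlinear convergence of an algorithm for one-dimensional minimization of convex functions, *Math. Program.* 24 (1982) 241–256.

[9] A.S. Lewis and C.J.S. Wylie, A simple Newton method for local nonsmooth optimization, arXiv:1907.11742.

[10] A. Leykin, J. Verschelde and A. Zhao, Newton's method with deflation for isolated singularities of polynomial systems, *Theoret. Comput. Sci.* 359 (2006) 111–122.

[11] R. Mifflin and C. Sagastizábal, A $\mathcal{VU}$-algorithm for convex minimization, *Math. Program.* 104 (2005) 583–608.

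[12] R. Mifflin and C. Sagastizábal, A science fiction story in nonsmooth optimization originating at IIASA, *Doc. Math.*, Extra Volume: Optimization Stories (2012) 291–300.

[13] R. Mifflin and J.-J. Strodiot, A rapidly convergent five-point algorithm for univariate minimization, *Math. Program.* 62 (1993) 299–319.

[14] A.P. Morgan, A.J. Sommese and C.W. Wampler, A power series method for computing singular solutions to nonlinear analytic systems, *Numer. Math.* 63 (1992) 391–409.

[15] D. Noll, O. Prot and A. Rondepierre, A proximity control algorithm to minimize nonsmooth and nonconvex functions, *Pacific J. Optim.* 4 (2008) 571–604.

[16] W. Pawłucki, Le théorème de Puiseux pour une application sous-analytique, *Bull. Polish Acad. Sci. Math.* 32 (1984) 555–560.

[17] J. Warga, A necessary and sufficient condition for a constrained minimum, *SIAM J. Optim.* 2 (1992) 665–667.
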